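# AN EXACT DELTA-WYE RULE FOR RANDOM LENGTHS AND THE LAW OF THE SHORTEST PATH IN CRITICAL q = 4 RANDOM-CLUSTER NETWORKS

Claude

*Autonomous unpublished manuscript*

Give the open edges of a random-cluster model length zero, and give its closed edges independent lengths with positive continuous densities. We show that such a delta and such a wye can have the same terminal distances in law only when the cluster weight is 4 and the lengths are exponential. We then solve the shortest path problem for the resulting model on every two-terminal plane graph satisfying the isoradial angle conditions away from its terminals. Given the number $K$ of clusters enclosing the sink, the distance between the terminals is a sum of $K$ independent exponential variables with rates proportional to $1,3,5,\ldots$. On the square lattice, known crossing estimates and a recent Gaussian free field limit then give the asymptotics. The distance from the origin to the boundary of a box of radius $n$, less $\frac14\log\log n$, converges almost surely, and the limit is distributed as $-\frac12\log(\pi|Z|)$ with $Z$ standard normal.

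---

Let $G=(V,E)$ be a finite connected graph with no self-loops, parallel edges being allowed. Fix a *cluster weight* $q>0$ and *odds* $\rho_e\ge0$. A *random network* on $G$ is drawn in two steps. First a set $\omega$ of *open* edges is chosen with probability proportional to
$$q^{k(\omega)}\prod_{e\in\omega}\rho_e ,$$
where $k(\omega)$ counts the *clusters*, that is, the components of $(V,\omega)$. Then open edges receive length 0, and the remaining, *closed*, edges receive independent lengths with densities $f_e$ on $(0,\infty)$. For $q=1$ the edges are independent.

An *exponential network* with *angles* $\lambda_e\in(0,1)$ is the special case
$$q=4,\qquad \rho_e=\frac{2\lambda_e}{1-\lambda_e},\qquad f_e(x)=\lambda_e e^{-\lambda_e x}. \tag{1}$$
When $G$ is a plane graph we use two conditions on the angles.

**A1:** a vertex is *flat* if $\sum\lambda_e=2$, summed over its incident edges;

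**A2:** a face is *flat* if $\sum(1-\lambda_e)=2$, summed along its boundary walk.

Draw each edge as the diagonal of a rhombus having angle $\pi\lambda_e$ at the ends of the edge. Flatness then says that the rhombi fit together in the plane. Graphs drawn in this way are called isoradial, and the odds in (1) are their critical weights for $q=4$ (Baxter 1982, Duminil-Copin, Li and Manolescu 2018). On the square lattice we take $\lambda_e=1/2$.

Akers (1960) showed that a delta can be exchanged for a wye without altering shortest paths or maximum flows. Feo and Provan (1993) placed these rules in one framework with the electrical rule, and gave a simple quadratic algorithm for reducing two-terminal planar graphs. Aranguri, Chang and Fridman (2022) lowered the number of transformations to $O(|V|^{3/2})$. For random edges the method has been less successful. As Feo and Provan point out, the reliability transformations of Lehman (1963) are only approximate. Random lengths are harder still, since three whole distributions must come out of each transformation with the right joint law.

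Few exact laws are known for random distances in undirected graphs. With independent exponential lengths, the set of vertices reached from the source is a Markov chain (Kulkarni 1986). The chain can be solved on the complete graph (Janson 1999), but no solution is known on planar lattices.

Much is known asymptotically when the edges of a planar lattice are independent and the zero-length edges form a critical percolation. For 0–1 lengths, distances grow logarithmically (Chayes, Chayes and Durrett 1986) and have Gaussian fluctuations (Kesten and Zhang 1997). Yao (2018) found the constants for the triangular site model. Damron, Lam and Wang (2017) determined the order of growth for general lengths. In particular, with exponential lengths the distance to infinity is finite.

The closest exact results concern other objects. Lupu and Werner (2018) built a pseudo-metric from the local time of a Gaussian free field and showed that its two-terminal law is governed by effective resistance. Werner and Wu (2013) constructed a conformally invariant growth process on the loop ensemble $\mathrm{CLE}_4$, the continuum counterpart of the critical $q=4$ model. In that process, the time needed to reach the loop around a given point is exponential.

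This paper has three parts. Section 1 shows that, for positive continuous densities, (1) is the only random network with an exact delta-wye rule. Section 2 contains the main result, the law of the distance between the terminals of a flat exponential network given the number of enclosing clusters. This law does not depend on the size or shape of the graph. Section 3 derives limit laws on the square lattice. We know of no earlier explicit, non-Gaussian limit law for an undirected first-passage model on that lattice.

## 1. THE RANDOM DELTA-WYE TRANSFORMATION

Consider a delta and a wye on attachment vertices $v_1,v_2,v_3$. Edge $i$ of the delta is opposite $v_i$, and edge $i$ of the wye ends at $v_i$. Throughout this section $\{i,j,k\}=\{1,2,3\}$. In either graph there is a unique $x\in[0,\infty)^3$ with
$$d(v_i,v_j)=x_i+x_j .$$
For the wye, $x$ is the vector of edge lengths. For the delta, it is the output of Akers' rule.

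**Theorem 1.** *Let a delta and a wye carry random networks with the same $q$, and let all six densities be positive and continuous on $(0,\infty)$. The two networks give $x$ the same law if and only if, after all lengths are multiplied by one constant, both are exponential networks, the delta has angles $\lambda_i$ with $\lambda_1+\lambda_2+\lambda_3=1$, and the wye has angles $1-\lambda_i$. In particular $q$ must equal 4.*

**Proof.** Write $\rho_i,f_i$ for the data of the delta and $\sigma_i,g_i$ for those of the wye. Put $\bar F_i(y)=\int_y^\infty f_i$. We compare unnormalized densities of $x$ according to its support $S=\{i:x_i>0\}$. For the wye the density is
$$q\prod_{i\in S}q\,g_i(x_i)\prod_{i\notin S}\sigma_i. \tag{2}$$
For the delta there are four cases.

| $S$ | State of the delta | Density |
|---|---|---|
| $\{1,2,3\}$ | all closed, strict triangle inequalities | $2q^3f_1(x_2+x_3)f_2(x_1+x_3)f_3(x_1+x_2)$ |
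| $\{j,k\}$ | all closed, edge $i$ longer than the other two together | $q^3\bar F_i(x_j+x_k)f_j(x_k)f_k(x_j)$ |
| $\{i\}$ | only edge $i$ open | $q^2\rho_i\,(f_j\bar F_k+f_k\bar F_j)(x_i)$ |
| $\emptyset$ | at least two edges open | $q(\rho_1\rho_2\rho_3+\rho_1\rho_2+\rho_1\rho_3+\rho_2\rho_3)$ |

The factor 2 in the first row is a Jacobian. The laws agree exactly when the table is proportional to (2).

Suppose they agree. Holding $x_i$ fixed in the first row shows that $\log f_i(x_j+x_k)$ is a function of $x_j$ plus a function of $x_k$. By continuity $\log f_i$ is affine, so $f_i$ is exponential with some rate $\lambda_i$. Rescale so that $\sum\lambda_i=1$. The first row then forces $g_i$ to be exponential with rate $1-\lambda_i$.

With these densities, each entry of the table equals $w_S\exp(-\sum(1-\lambda_i)x_i)$, where
$$w_{123}=2q^3\lambda_1\lambda_2\lambda_3,\qquad w_{jk}=q^3\lambda_j\lambda_k,\qquad w_i=q^2\rho_i(1-\lambda_i),$$
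and $w_\emptyset$ is the last entry. Since $w_{jk}>0$, we need every $\sigma_i>0$. Proportionality to (2) is then equivalent to
$$w_{S\cup\{i\}}/w_S=q(1-\lambda_i)/\sigma_i\quad\text{for all } S \text{ and all } i\notin S.$$
The equations with $|S|=2$ say that this ratio is $2\lambda_i$. Put $u_i=\lambda_i/(1-\lambda_i)$. The equations with $|S|=2,1,0$ become, in turn,
$$\sigma_i=\frac{q}{2u_i},\qquad \rho_i=\frac{qu_i}{2},\qquad \frac q2\,u_1u_2u_3+u_1u_2+u_1u_3+u_2u_3=1 .$$
On the other hand, $\sum\lambda_i=1$ gives $2u_1u_2u_3+u_1u_2+u_1u_3+u_2u_3=1$. The system therefore holds exactly when $q=4$ and the odds are those of (1). This proves both directions. ∎

Thus independent lengths with such densities never admit an exact rule. The model that does admit one also accommodates flows. In an exponential network, give each open edge an independent exponential *capacity* of rate $1-\lambda_e$, and give closed edges capacity 0.

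**Corollary 1.** *In an exponential network, replace a delta whose angles $\lambda_i$ sum to 1 by a wye with angles $1-\lambda_i$. The joint law of all connections, distances and maximum flow values among the original vertices is unchanged.*

**Proof.** The rest of the graph reweights the states of the three edges only through the partition they induce on $v_1,v_2,v_3$, and $x$ determines this partition. Maximum flows depend on the three edges only through the minimum cuts separating each $v_i$ from the other two. It suffices to show that these cut values have the same law given $x$.

If no two attachment vertices are joined, the cut values vanish. If only $v_j$ and $v_k$ are joined, the capacity between them is exponential with rate $1-\lambda_i=\lambda_j+\lambda_k$ in both graphs.

If all three are joined, write the cut value at $v_i$ as $y_j+y_k$. The capacities of the wye have rates $\lambda_i$, and $y$ arises from them just as $x$ arises from the lengths of a closed delta. Its law is therefore given by the first two rows of the table. In the delta, $y$ is the vector of capacities and has at most one zero. Each positive $y_i$ carries the factor $2\lambda_ie^{-(1-\lambda_i)y_i}$. Since $w_{123}/w_{jk}=2\lambda_i$, the laws agree. ∎

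The transformation exchanges a flat triangular face for a flat vertex and preserves all other angle sums. This points to flat networks as the place to look for an exact solution.

## 2. THE LAW OF THE SHORTEST PATH

In this section $G$ is a plane exponential network with distinct terminals $s$ and $t$, drawn with $s$ on the outer face. We call $G$ *flat* if every nonterminal vertex and every face not incident to $s$ is flat. The total angle
$$\alpha=\sum_{e\ni t}\lambda_e$$
at $t$ is unrestricted. A box in the square lattice, with its boundary merged into $s$, is an example with $\alpha=2$.

A cluster not containing $s$ is *enclosing* if it contains $t$ or contains a cycle around $t$. By planarity the enclosing clusters are nested. We list them from the inside as $C_1,\ldots,C_K$. Thus $K=0$ exactly when $s$ and $t$ lie in the same cluster. Put
$$W_j=d(s,C_j)-d(s,C_{j+1})\quad (j<K),\qquad W_K=d(s,C_K).$$
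Then $d(s,t)=W_1+\cdots+W_K$. For $j<K$, every path from $s$ to $C_j$ meets $C_{j+1}$, and travel within a cluster is free. Hence $W_j=d(C_j,C_{j+1})$.

We will grow a connected set outward from $s$, so we first study what such a set leaves behind. Let $B$ be a vertex set inducing a connected subgraph, with $s\in B$ and $t\notin B$. Let $H=G-B$ carry its own exponential network. The edges between $B$ and $H$ are *boundary edges*, and are regarded as closed. Since $B$ lies in the outer face of $H$, every bounded face of $H$ is a flat face of $G$.

For a boundary edge $e$, let $I_e$ be 1 if its end in $H$ belongs to an enclosing cluster, and 0 otherwise. Define
$$A=\sum_{e\text{ boundary}}\lambda_eI_e .$$
Our aim is to compute the mean of $A$ given $K$.

Thicken each cluster of $H$ slightly. The boundary curves of the thickened clusters are called *loops*. Each cluster has one outer loop and one loop for each of its bounded faces. By Euler's formula there are $\ell(\omega)=2k(\omega)+|\omega|-|V(H)|$ loops. Hence (1) can be written
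$$P(\omega)\ \propto\ 2^{\ell(\omega)}\prod_{e\text{ open}}\lambda_e\prod_{e\text{ closed}}(1-\lambda_e). \tag{3}$$
The number of loops surrounding $t$ is $N=2K-1$, since $C_1$ supplies one and each other enclosing cluster supplies two.

Each edge $e$ of $H$ has a *chord*, a short arc through its midpoint that meets the loops only at its two ends.

- If $e$ is closed, the chord runs along $e$ and has weight $\tau_e=\lambda_e$.
- If $e$ is open, the chord runs across $e$ and has weight $\tau_e=1-\lambda_e$.

A boundary edge has a chord of weight $\lambda_e$ running along it from a loop to $B$. A chord end on a loop $\gamma$ is *outward* or *inward* according as the chord lies outside or inside $\gamma$. Let $\mathrm{out}(\gamma)$ and $\mathrm{in}(\gamma)$ be the total weights of these ends. A chord with both ends on $\gamma$ is counted twice.

The first lemma is a form of the Gauss–Bonnet formula.

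**Lemma 1.** *If $G$ is flat, every loop $\gamma$ surrounding $t$ satisfies $\mathrm{out}(\gamma)-\mathrm{in}(\gamma)=\alpha$.*

**Proof.** Represent each face of $H$ by a point away from the edges. Let $n_0,n_1,n_2$ count the vertices, edge midpoints and faces of $H$ inside $\gamma$. Then $n_0-n_1+n_2=1$. Indeed, if $\gamma$ is an outer loop, these cells form a connected plane graph with its bounded faces. Otherwise they partition a bounded face of a cluster, which is an open disk.

Add the angle sums in **A1** and **A2** over all vertices and faces inside $\gamma$. By flatness the total is $2(n_0+n_2)+\alpha-2$.

Now count the same total by edges. An edge of $H$ has four incidences: two with vertices, of weight $\lambda_e$, and two with faces, of weight $1-\lambda_e$. These weights sum to 2. The vertex or face at an incidence lies on the same side of $\gamma$ as the midpoint, unless a chord end on $\gamma$ lies between them. In that event the incidence has weight $\tau_e$. So the edge contributes 2 if its midpoint is inside, plus $\tau_e$ for each outward end, minus $\tau_e$ for each inward end. A boundary edge contributes $\lambda_e$ exactly when its chord ends on $\gamma$, and this end is outward.

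The total is therefore $2n_1+\mathrm{out}(\gamma)-\mathrm{in}(\gamma)$. Comparing the two counts proves the lemma. ∎

The next proof pairs configurations that differ in one edge, a device familiar from Smirnov (2010). When $t$ lies on the outer face of $H$, so that $K=1$, the conclusion is a boundary sum rule of the kind derived from the parafermionic observable by Duminil-Copin, Sidoravicius and Tassion (2017). Here we need it for interior points, and separately for each value of $K$.

**Lemma 2.** *If $G$ is flat, then for every $B$ as above and every $k\ge1$,*
$$E[A;\,K=k]=\alpha(2k-1)\,P(K=k).$$

**Proof.** Call a loop *essential* if it surrounds $t$. For an edge $e$ of $H$, define four events.

- $O_e$: the chord of $e$ joins an essential loop to an inessential loop outside it.
- $J_e$: the chord joins an essential loop to an inessential loop inside it.
- $O'_e$: both ends lie on one essential loop and are inward.
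- $J'_e$: both ends lie on one essential loop and are outward.

Sum Lemma 1 over the essential loops. A chord joining two different essential loops is outward for one and inward for the other, so it cancels. A boundary chord ends on the outer loop of a cluster, and this loop is essential exactly when the cluster is enclosing. Hence
$$\alpha N=A+\sum_{e\in E(H)}\tau_e\big(\mathbf 1_{O_e}-2\cdot\mathbf 1_{O'_e}\big)-\sum_{e\in E(H)}\tau_e\big(\mathbf 1_{J_e}-2\cdot\mathbf 1_{J'_e}\big). \tag{4}$$

Let $\omega^e$ be $\omega$ with the state of $e$ reversed. Reversal reconnects the loops at the two ends of the chord and leaves all other loops alone. The new chord is transverse to the old one.

Suppose $\omega\in O_e$. The two loops have disjoint interiors, since an inessential loop cannot surround an essential one. Reversal joins these interiors by a band, producing one essential loop with the new chord inside it. Conversely, if $\omega\in O'_e$, reversal cuts the interior of the loop into two disks, exactly one of which contains $t$. Thus reversal is a bijection from $O_e$ to $O'_e$ that preserves $N$.

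Suppose $\omega\in J_e$. The two loops bound an annulus containing $t$. Reversal cuts this annulus open, producing one essential loop with the new chord outside it. Conversely, if $\omega\in J'_e$, reversal attaches a band to the interior of the loop and makes it an annulus containing $t$. The outer boundary of this annulus is essential and the inner one is not. Thus reversal is also a bijection from $J_e$ to $J'_e$ that preserves $N$.

For $\omega$ in $O_e$ or $J_e$, reversal lowers the number of loops by one. In either state of $e$, the product of $\tau_e$ with the factor of $e$ in (3) is $\lambda_e(1-\lambda_e)$. Therefore
$$\tau_e(\omega)P(\omega)=2\,\tau_e(\omega^e)P(\omega^e).$$
Every summand in (4) consequently has zero expectation on the event $N=2k-1$, and the lemma follows. ∎

The factor 2 in (4) counts the ends of a chord, while the factor 2 in (3) is $\sqrt q$. The cancellation is special to $q=4$.

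**Theorem 2.** *Let $G$ be a flat exponential network. Conditionally on $K$, the variables $W_1,\ldots,W_K$ are independent, and $W_j$ is exponential with rate $\alpha(2j-1)$.*

**Proof.** Condition on the cluster of $s$, and call its vertex set $B$. If $t\in B$ there is nothing to prove. Otherwise, the product form of the weights shows that $H=G-B$ carries its own exponential network. The boundary edges have independent exponential lengths with rates $\lambda_e$, and distances from $s$ are distances from $B$.

Fix $\theta_1,\theta_2,\ldots\ge0$, and put
$$r_j=\alpha(2j-1),\qquad \psi_k=\prod_{j=1}^k\frac{r_j}{r_j+\theta_j},\qquad\psi_0=1 .$$
We prove, for every connected $B$ containing $s$ but not $t$, that
$$E\Big[\exp\Big(-\sum_{j\le k}\theta_jW_j\Big);\,K=k\Big]=\psi_k\,P(K=k), \tag{5}$$
where distances are measured from $B$. The proof is by induction on $|V(H)|$.

Let $L$ be the sum of the rates of the boundary edges, and let $Y$ be the least boundary length. Then $Y$ is exponential with rate $L$. It is attained at $e$ with probability $\lambda_e/L$, independently of its value. Both $Y$ and $e$ are independent of the network on $H$.

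Subtract $Y$ from all boundary lengths. This lowers every distance from $B$ to $H$ by $Y$. The other boundary lengths remain independent exponentials with their original rates.

Let $C$ be the cluster of $H$ at the end of $e$. It is now at distance 0 from $B$, so we add it to $B$. Given $e$, $Y$ and $C$, the graph $H-C$ carries its own exponential network, and its boundary edges again have independent exponential lengths. There are two cases.

**Case 1.** $I_e=0$. The enclosing clusters are unchanged, $W_K$ has decreased by $Y$, and the other $W_j$ are unchanged.

**Case 2.** $I_e=1$. Only the outermost enclosing cluster can be adjacent to $B$, so $C=C_K$ and $W_K=Y$. There remain $K-1$ enclosing clusters, whose $W_j$ are unchanged. If $t\in C$, then $K=1$ and nothing remains to be computed.

Applying the induction hypothesis whenever $t\notin C$, we find that the left side of (5) equals
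$$\sum_{e\text{ boundary}}\frac{\lambda_e}{L+\theta_k}\,E[\psi_{k-I_e};\,K=k].$$
Since $\psi_{k-I_e}=\psi_k(1+I_e\theta_k/r_k)$, this is
$$\frac{\psi_k}{L+\theta_k}\Big(L\,P(K=k)+\frac{\theta_k}{r_k}\,E[A;\,K=k]\Big).$$
By Lemma 2 the expression in parentheses is $(L+\theta_k)P(K=k)$. This proves (5), and hence the theorem. ∎

**Corollary 2.** *In a flat exponential network, conditionally on $K=k\ge1$, the variable $e^{-2\alpha\, d(s,t)}$ has the beta distribution with parameters $(\frac12,k)$. If $s$ and $t$ share a face, then $d(s,t)$, given that it is positive, is exponential with rate $\alpha$.*

**Proof.** By Theorem 2 the $p$th conditional moment is $\prod_{j\le k}(j-\frac12)/(j-\frac12+p)$, which is the $p$th moment of that beta distribution. If $s$ and $t$ share a face, no cycle separates them, so $K\le1$. ∎

## 3. AN APPLICATION TO FIRST-PASSAGE PERCOLATION ON THE SQUARE LATTICE

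Take $\lambda_e=1/2$ on $\mathbb Z^2$, so that closed edges have exponential lengths of mean 2. Let $Q_n=[-n,n]^2$. We use three known facts about the open edges. The first two are due to Duminil-Copin, Sidoravicius and Tassion (2017). Below, $c$ and $C$ denote positive constants.

**F1:** The measures on $Q_n$ with merged boundary converge to a translation-invariant measure on $\mathbb Z^2$. Whatever the states of the edges outside $Q_{2r}\setminus Q_r$, this annulus contains an open cycle around $Q_r$ with probability at least $c$. The same holds for a dual cycle crossing only closed edges.

**F2:** If $2r\le R$, the event $U$ depends on the edges in $Q_r$, and $U'$ depends on the edges outside $Q_R$, then
$$|P(U\cap U')-P(U)P(U')|\le C(r/R)^cP(U)P(U').$$

**F3:** Let $\chi_\gamma(z)$ indicate that the loop $\gamma$ surrounds $z$. For distinct $z_1,\ldots,z_4\in\mathbb Z^2$, as the integer $r$ tends to infinity,
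$$E\sum_\gamma\big(\chi_\gamma(rz_1)-\chi_\gamma(rz_2)\big)\big(\chi_\gamma(rz_3)-\chi_\gamma(rz_4)\big)\longrightarrow\frac1{\pi^2}\log\frac{|z_1-z_4|\,|z_2-z_3|}{|z_1-z_3|\,|z_2-z_4|}.$$

Orienting the loops independently at random produces the six-vertex height function with weights $1,1,2$ (Baxter, Kelland and Wu 1976). The left side of **F3** is the covariance of two of its increments. The limit is the two-point case of the Gaussian free field theorem in the preprint of Duminil-Copin, Kozlowski, Lammers and Manolescu (2026); see also Chen et al. (2026) on the case $q=4$. We use **F3** only for the mean in Lemma 3.

We also need two standard consequences of **F1**. First, an open cycle in $Q_R$ surrounds $Q_r$ except with probability $C(r/R)^c$. No loop can cross such a cycle.

Second, the number $M_r$ of loops of diameter at least $r$ that meet $Q_{2r}$ has all moments bounded uniformly in $r$. To see this, note that each such loop crosses one of a bounded number of annuli of size comparable to $r$. If $m$ loops cross an annulus, the configuration in that annulus has at least $m$ distinct crossing clusters. Reveal these clusters one at a time. By **F1** and monotonicity in the boundary conditions, the chance of finding another is always at most $1-c$.

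By **F1**, the origin almost surely has an infinite sequence $C_1,C_2,\ldots$ of enclosing clusters, all finite. Let $K_n$ be the number of them contained in $Q_{n-1}$.

**Lemma 3.** *Almost surely, $K_n/\log n\to1/(2\pi^2)$.*

**Proof.** Let $N_r$ count the loops that surround the origin and lie in the interior of $Q_r$. Since $N_n=2K_n+O(1)$, we must show that $N_n/\log n\to\pi^{-2}$.

For the mean, fix an integer $L\ge2$ and apply **F3** with $z_1=(0,0)$, $z_2=(0,L)$, $z_3=(1,0)$ and $z_4=(0,-L)$. The limit is $\pi^{-2}\log L+O(1)$.

A loop in the interior of $Q_{Lr}$ contributes 1 if it surrounds both $0$ and $rz_3$, and contributes 0 otherwise. The contributing loops of this kind are all counted by $N_{Lr}-N_r$. Any other loop counted by $N_{Lr}-N_r$ separates $0$ from $rz_3$ and is counted by $M_r$. Any other contributing loop meets the segment from $0$ to $rz_2$ and has diameter at least $Lr$, so it is counted by $M_{Lr}$. Thus
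$$\limsup_{r\to\infty}\big|E(N_{Lr}-N_r)-\pi^{-2}\log L\big|\le C,$$
with $C$ independent of $L$. Summing over $r=L^i$ and then letting $L\to\infty$ gives $EN_n/\log n\to\pi^{-2}$.

For the variance, put $Y_i=N_{2^{i+1}}-N_{2^i}\le M_{2^i}$. For $j\ge i+6$, let $Y'_j$ count those loops in $Y_j$ that avoid the box of radius $2^{(i+j)/2}$. Then $P(Y'_j\ne Y_j)\le C2^{-c(j-i)}$. Also, **F2** gives $|\mathrm{Cov}(Y_i,Y'_j)|\le C2^{-c(j-i)}$. The moment bounds and Hölder's inequality now show that $\mathrm{Cov}(Y_i,Y_j)$ decays exponentially in $j-i$. Hence $\mathrm{Var}\,N_{2^m}=O(m)$.

Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence as $m$ runs through the squares. Monotonicity of $N_n$ extends it to all $n$. ∎

Let $T_n$ be the distance from the origin to the boundary of $Q_n$. Let $Z$ and $Z'$ be independent standard normal variables.

**Theorem 3.** *For the exponential network with $\lambda_e=1/2$ on $\mathbb Z^2$:*

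i. *The distances $W_j=d(C_j,C_{j+1})$, $j\ge1$, are independent exponentials with rates $4j-2$.*

ii. *The difference $T_n-\frac14\log\log n$ converges almost surely to a variable $\xi$ distributed as $-\frac12\log(\pi|Z|)$.*

iii. *As $|z|\to\infty$, the difference $d(0,z)-\frac12\log\log|z|$ converges in law to $-\frac12\log(\pi^2|ZZ'|)$.*

**Proof.** Fix $m$. The event that $Q_R$ contains $m+1$ enclosing clusters depends only on the edges in $Q_{R+1}$, and its probability tends to 1 as $R\to\infty$. On this event those edges and their lengths determine $W_1,\ldots,W_m$. In a larger box with merged boundary the event implies $K>m$. Given $K>m$, Theorem 2 says that $W_1,\ldots,W_m$ have exactly the stated law. Letting the box grow, and then $R$, proves part i.

Put $S_k=W_1+\cdots+W_k=d(0,C_{k+1})$. The variances of the $W_j$ are summable and $ES_k-\frac14\log k$ converges. Hence $S_k-\frac14\log k$ converges almost surely. As in Corollary 2, $e^{-4S_k}$ is beta with parameters $(\frac12,k)$. So $ke^{-4S_k}$ tends in law to a gamma variable of shape $\frac12$, that is, to $Z^2/2$.

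Every path from the origin to the boundary of $Q_n$ meets $C_{K_n}$, while $C_{K_n+1}$ has a vertex outside $Q_{n-1}$. Once $K_n\ge1$, this gives
$$S_{K_n-1}\le T_n\le S_{K_n}. \tag{6}$$
Thus $T_n-\frac14\log K_n$ converges almost surely to a variable distributed as $-\frac14\log(Z^2/2)$. Lemma 3 now yields part ii.

For part iii, let $T_m(z)$ and $\xi(z)$ be the corresponding quantities centered at $z$. Put $n=\|z\|_\infty$ and $m=\lceil n\log n\rceil$. With probability tending to 1, an open cycle in $Q_m$ surrounds $Q_n$. In that event
$$T_{\lfloor n/2\rfloor}(0)+T_{\lfloor n/2\rfloor}(z)\le d(0,z)\le T_m(0)+T_{2m}(z).$$
By part ii and translation invariance,
$$d(0,z)-\tfrac12\log\log|z|-\xi(0)-\xi(z)\to0\quad\text{in probability.}$$
Each $\xi(z)$ is approximated in probability by a function of a fixed box about $z$. By **F2**, the variables $\xi(0)$ and $\xi(z)$ are therefore asymptotically independent. ∎

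Because the $W_j$ tend to zero, the exact solution also controls other length distributions.

**Theorem 4.** *Keep the same open edges on $\mathbb Z^2$. Give the closed edges independent lengths with a common distribution function $F$, where $F(x)\sim bx^\beta$ as $x\downarrow0$ and $b,\beta>0$. Then almost surely:*

i. *if $\beta<1$, the sequence $T_n$ is bounded;*

ii. *if $\beta=1$, then $T_n/\log\log n\to1/(8b)$;*

iii. *if $\beta>1$, then $\liminf T_n/(\log n)^{1-1/\beta}>0$.*

**Proof.** Realize the new lengths as $g(X_e)$, where the $X_e$ are the lengths in Theorem 3 and
$$g(x)=\inf\{y\ge0:F(y)\ge1-e^{-x/2}\}.$$
The function $g$ is nondecreasing, and $g(x)\sim(x/2b)^{1/\beta}$ as $x\downarrow0$. Let $W'_j$ be the new distance from $C_j$ to $C_{j+1}$. By Theorem 3i, $W_j\to0$ almost surely.

An original shortest path from $C_j$ to $C_{j+1}$ uses only edges with $X_e\le W_j$. If $\beta\le1$, superadditivity of $x^{1/\beta}$ therefore gives
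$$W'_j\le(1+o(1))(W_j/2b)^{1/\beta}.$$
Every path from $C_j$ to $C_{j+1}$ satisfies $\sum\min(X_e,W_j)\ge W_j$. If $\beta\ge1$, monotonicity of $g$ and subadditivity of $x^{1/\beta}$ therefore give
$$W'_j\ge(1-o(1))(W_j/2b)^{1/\beta}.$$

The sum $\sum_{j\le k}W_j^{1/\beta}$ has bounded mean if $\beta<1$, and is asymptotic to $\frac14\log k$ if $\beta=1$. If $\beta>1$, Kolmogorov's strong law shows that it is asymptotic to a positive multiple of $k^{1-1/\beta}$. Inequality (6) holds for the new lengths as well, so Lemma 3 completes the proof. ∎

For independent critical percolation, the criterion of Damron, Lam and Wang makes $T_n$ bounded for every $\beta$. At $q=4$ there is instead a threshold at $\beta=1$, and the solvable model lies exactly on it.

## 4. EXTENSIONS AND CONCLUSIONS

Asking that the shortest path delta-wye rule be exact in distribution singles out one model. In that model, the law of the distance between the terminals of a flat network depends on the graph only through the angle at the sink and the law of $K$. Formula (3) is invariant under planar duality, which exchanges the lengths with the capacities of Corollary 1. Theorem 2 therefore also describes the least capacity of a set of edges whose deletion merges two given faces, provided the dual network is flat.

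The solution has two limitations. The edges are dependent, and Theorem 1 shows that, for positive continuous densities, an exact delta-wye rule requires this. Also, we have not computed the law of $K$ on a general finite graph. That problem includes the two-terminal reliability $P(K=0)$.

Lemma 2 has content apart from distances. For the box $Q_n$ with free boundary, it says that the expected number of edges leaving the box from an enclosing cluster is exactly $8EK-4$. This ties a boundary quantity to a nesting number that grows logarithmically. It is consistent with the logarithmic boundary corrections predicted for the related Heisenberg chain by Affleck and Qin (1999).

Two questions remain open. By Theorem 2, the distance from the boundary of a lattice domain to its outermost enclosing cluster, multiplied by $4K-2$, is exactly a standard exponential. This suggests that the metric balls, with distances multiplied by the logarithm of the inverse mesh, converge to the growth process of Werner and Wu. We have not proved this. Second, we do not expect the bound in Theorem 4iii to be sharp. We conjecture that the correct order is $(\log n)^{2-2/\beta}$, and that it is $(\log n)^2$ when every closed edge has length 1.
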